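\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{asc}{Assumption ASC}
\newtheorem{myalg}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\ud}{u^\dagger}
\newcommand{\pd}{p^\dagger}
\newcommand{\ZZ}{\mathcal{Z}_\kappa}
\newcommand{\BB}{\mathcal{B}_\kappa}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Minimax rates and the limits of early stopping\\ for optimal control problems with white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
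\maketitle

\begin{abstract}
We study box constrained optimal control of the Poisson equation in dimension $n\le 3$, without control costs. The target need not be attainable and is observed in white noise of level $\sigma$. Under the active set condition with exponent $\kappa$ we determine the minimax rate for the control in $L^1(\Omega)$. It equals $\sigma^{8\kappa/(4+n+(4-n)\kappa)}$ for $\kappa\le 1/3$ and does not improve for larger $\kappa$. For $\kappa<1$ we also find the exact order of the iterative Bregman method in $L^2(\Omega)$, and we show that no stopping rule makes it optimal. A new iteration, made of convex problems only, attains the minimax rate in $L^1(\Omega)$ up to logarithms. It needs neither early stopping nor the value of $\kappa$.
\end{abstract}

\section{Introduction}
The subject of this article is the optimal control problem
\begin{equation}\label{P}\tag{$\mathbf P$}
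\begin{split}
\text{Minimize}&\quad \frac12\|Su-z\|^2\\
\text{such that}&\quad u_a\le u\le u_b\quad\text{a.e. in }\Omega .
\end{split}
\end{equation}
The set $\Omega\subset\R^n$, $n\le3$, is a cube or a bounded domain with $C^2$ boundary. The state $y=Su$ solves $-\Delta y=u$ with $y=0$ on $\partial\Omega$, and $u_a<0<u_b$ are constants. The target $z\in L^2(\Omega)$ need not be attainable. Where the adjoint state $\pd=S(z-S\ud)$ is nonzero, the solution $\ud$ is bang-bang. In the interior of the singular set $\{\pd=0\}$ it equals $-\Delta z$, so the problem is ill-posed.

The active set condition of Wachsmuth and Wachsmuth \cite{WW} covers both parts. It combines a source condition on the singular set with a bound $c\eps^\kappa$ for the measure of the remaining points where $|\pd|<\eps$. Under this condition P\"orner and Wachsmuth \cite{PW} proved convergence rates for the Bregman iteration of \cite{Osher}; for attainable data see also \cite{FG}. P\"orner \cite{Po} constructed an a priori stopping rule for noise that is small in $L^2(\Omega)$. He pointed out that the rule depends on the unknown $\kappa$.

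The noise in the experiments of \cite{Po} has independent nodal values. Such noise is a discretized white noise, and its $L^2$-norm says little about its effect. We therefore assume that the data are
\[
z^\sigma=z+\sigma\xi ,
\]
where $\xi$ is Gaussian white noise and $\sigma>0$ is known. We ask how accurately any method can recover $\ud$, and whether a well stopped Bregman iteration achieves this accuracy. The answers involve the exponents
\begin{gather*}
\theta(\kappa):=\frac{8\kappa}{4+n+(4-n)\kappa},\qquad
\theta_B(\kappa):=\frac{8\kappa}{4+n+4\kappa},\\
\bar\theta:=\theta\big(\min\{\kappa,\tfrac13\}\big)=\min\Big\{\theta(\kappa),\frac4{8+n}\Big\}.
\end{gather*}
\begin{enumerate}
\item Under the active set condition the minimax error in $L^1(\Omega)$ has the exact order $\sigma^{\bar\theta}$, for every $\kappa>0$ (Theorem \ref{thm:minimax}).
\item For $\kappa<1$ the squared $L^2$-error of the Bregman iteration has the exact order $\sigma^{\theta_B(\kappa)}$, even if an oracle picks the best iterate. This is worse than the minimax error by a power of $\sigma$ (Theorems \ref{thm:apriori} and \ref{thm:nostop}).
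\item For purely bang-bang solutions with $\kappa<1$ the minimax order is $\sigma^{\theta(\kappa)}$, and all late Bregman iterates attain it (Theorems \ref{thm:minimax} and \ref{thm:apriori}).
\item A new iteration attains $\sigma^{\bar\theta}$ up to logarithms after $O(\log\log(1/\sigma))$ steps, and its parameter can be chosen from the data (Theorem \ref{thm:new} and Corollary \ref{cor:adapt}).
\end{enumerate}

Minimax rates and early stopping are well understood for unconstrained linear problems, see \cite{Cav,BHR}. The rate $\sigma^{4/(8+n)}$ is the classical one for the source condition alone. The measure condition is known in classification as a margin condition \cite{MT,AT}, and our lower bounds use hypercubes of the kind found there. Sampling errors in bang-bang control with random coefficients are studied in \cite{MW}. We know of no earlier minimax result for \eqref{P} under the active set condition. The main difficulty is that the singular set is unknown and may be very irregular. Lemmas \ref{lem:stab} and \ref{lem:centres} give $L^1$-estimates that do not depend on its shape.

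Section \ref{sec:setting} recalls the assumption and the Bregman iteration. In Section \ref{sec:minimax} we estimate the noise and derive the minimax rates. Stopping rules are treated in Section \ref{sec:stop}, and the new method in Section \ref{sec:new}.

\paragraph*{Notation.}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The admissible set is $\Uad$, the projection onto $[u_a,u_b]$ is $P$, and $M:=u_b-u_a$. Generic positive constants $c,C$ may depend on $\Omega$, the bounds, the step sizes and the constants in Assumption ASC. They do not depend on $\sigma$, the target or the iteration index. Throughout, $\sigma$ is below a threshold with the same dependencies. We write $a\asymp b$ for $cb\le a\le Cb$.

\section{Active set condition and Bregman iteration}\label{sec:setting}

The operator $S$ is self-adjoint and maps $L^2(\Omega)$ isomorphically onto $V:=H^2(\Omega)\cap H_0^1(\Omega)\subset L^\infty(\Omega)$. By duality, $\|Sv\|\le C\|v\|_1$. The solution $\ud\in\Uad$ is unique and is characterized by
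\begin{equation}\label{eq:opt}
\ud=u_b\ \text{ on }\{\pd>0\},\qquad \ud=u_a\ \text{ on }\{\pd<0\}.
\end{equation}
Conversely, each pair $(\ud,\pd)\in\Uad\times V$ with \eqref{eq:opt} is the solution and adjoint state for the target
\begin{equation}\label{eq:target}
z=S\ud-\Delta\pd .
\end{equation}

We use the condition of \cite{WW,PW,Po} with fixed constants $\kappa,c_0,R>0$.

\begin{asc}
There are a measurable set $I\supset\{\pd=0\}$ and $w\in L^2(\Omega)$ with $\|w\|\le R$ such that $\ud=P(Sw)$ on $I$ and, with $A:=\Omega\setminus I$,
\[
|\{x\in A:\ |\pd(x)|<\eps\}|\le c_0\eps^\kappa\qquad\text{for all }\eps>0 .
\]
\end{asc}

The further requirement $Sw\in L^\infty(\Omega)$ of these papers is automatic here. Let $\ZZ$ be the set of targets that satisfy Assumption ASC. Let $\BB\subset\ZZ$ be the bang-bang class, for which $I$ can be taken to be a null set. The exponent $\kappa$ may always be decreased if $c_0$ is replaced by $\max\{c_0,|\Omega|\}$.

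For the lower bounds we fix two balls $B^+,B^0\subset\Omega$ and a function $\lambda^\circ\in C_c^\infty(\Omega)$ with
\[
0\le\lambda^\circ\le u_b,\qquad \lambda^\circ=u_b\ \text{ on }B^+,\qquad \lambda^\circ=0\ \text{ on }B^0 .
\]
We assume $R\ge\|\Delta\lambda^\circ\|$.

Since $n\le3$, the operator $S$ is Hilbert--Schmidt. Hence $S\xi\in L^2(\Omega)$, that is $\xi\in V^*$, almost surely. For $e\in V^*$ we have $\langle e,Sv\rangle=(Se,v)$. The noisy cost functional is
\[
H(u):=\frac12\|Su\|^2-\langle z^\sigma,Su\rangle .
\]
For $u\in\Uad$ and $v=u-\ud$, \eqref{eq:opt} gives
\begin{equation}\label{eq:excess}
H(u)-H(\ud)=\EE(u)-\sigma\langle\xi,Sv\rangle,\qquad
\EE(u):=\frac12\|Sv\|^2+\|\pd v\|_1 .
\end{equation}
Splitting $A$ at $|\pd|=\eps$ and then optimizing over $\eps$ yields, as in \cite[Lemma 4.11]{PW},
\begin{equation}\label{eq:growth}
\|v\|_{L^1(A)}\le c_0M\eps^\kappa+\eps^{-1}\|\pd v\|_1,\qquad
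\|v\|_{L^1(A)}\le C\|\pd v\|_1^{\kappa/(1+\kappa)} .
\end{equation}

The Bregman distance used in \cite{PW,Po}, between $u\in\Uad$ and $P\lambda$ with subgradient $\lambda$, is
\begin{equation}\label{eq:G}
G_u(\lambda):=\frac12\|u-P\lambda\|^2+(\lambda-P\lambda,P\lambda-u).
\end{equation}
Both integrands are nonnegative. The function $G_u$ is convex with the $1$-Lipschitz gradient $P\lambda-u$, so
\begin{equation}\label{eq:Gshift}
G_u(\lambda+\zeta)\le 2G_u(\lambda)+\|\zeta\|^2 .
\end{equation}

\begin{myalg}\label{alg:breg}
Start with $u_0=\lambda_0=0$. For $k=1,2,\dots$:
\begin{enumerate}
\item Let $u_k$ minimize $H(u)+\alpha_kG_u(\lambda_{k-1})$ over $u\in\Uad$.
\item Put $\lambda_k:=\lambda_{k-1}+\alpha_k^{-1}S(z^\sigma-Su_k)$.
\end{enumerate}
\end{myalg}

Here $\alpha_k>0$. We put $\gamma_k:=\sum_{i=1}^k\alpha_i^{-1}$ and assume $\gamma_k\to\infty$ and $\gamma_{k+1}\le C\gamma_k$ for $k\ge1$. Constant and geometrically decreasing $\alpha_k$ are admissible.

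The optimality condition of step 1 is $u_k=P\lambda_k$, and $H(u_k)$ is nonincreasing. By convexity,
\[
G_u(\lambda_i)-G_u(\lambda_{i-1})\le(u_i-u,\lambda_i-\lambda_{i-1})\le\alpha_i^{-1}\big(H(u)-H(u_i)\big).
\]
Summation gives the standard estimate, compare \cite{Osher},
\begin{equation}\label{eq:descent}
(\gamma_k-\gamma_j)\big(H(u_k)-H(u)\big)\le G_u(\lambda_j),\qquad 0\le j<k,\quad u\in\Uad .
\end{equation}

\section{Noise error estimate and minimax rates}\label{sec:minimax}

Let $T_t=e^{t\Delta}$ be the Dirichlet heat semigroup. Its kernel is symmetric, nonnegative and bounded by the Gaussian kernel \cite{Dav}. Thus $T_t1\le1$, $T_t$ is a contraction on every $L^q(\Omega)$, and $\|T_tv\|_{10}\le Ct^{-n/5}\|v\|$. The spectral theorem gives
\begin{equation}\label{eq:heat}
Sv-T_tSv=\int_0^tT_rv\,dr,\qquad \|T_tv\|\le t^{-1}\|Sv\| .
\end{equation}

\subsection{Noise estimate}

Following \cite{WSH}, we measure the noise in a Besov type norm,
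\[
\|e\|_*:=\sup_{0<t\le1}t^{n/4}\|T_te\|_{10},\qquad e\in V^* .
\]
Note that $\|e\|_*\le C\|e\|$. The first estimate below contains the $L^1$-norm of $v$. Bounds of this kind are familiar from locally adaptive splines \cite{MG}.

\begin{lemma}\label{lem:noise}
Let $e\in V^*$ with $\|e\|_*<\infty$.
\begin{enumerate}
\item[(i)] For $v\in L^2(\Omega)$ we have $|\langle e,Sv\rangle|\le C\|e\|_*\|Sv\|^{1-n/4}\|v\|_1^{n/4}$.
\item[(ii)] For $0<s\le1$ we have $Se=ST_se+\eta$ with $\|T_se\|\le C\|e\|_*s^{-n/4}$ and $\|\eta\|_{10}\le C\|e\|_*s^{1-n/4}$.
\item[(iii)] All moments of the random variable $\Xi:=1+\|\xi\|_*$ are finite.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) holds with $\eta=\int_0^sT_te\,dt$. For (i) we write
\[
\langle e,Sv\rangle=(T_se,T_sSv)+2\int_0^s(T_te,T_tv)\,dt .
\]
Interpolation and \eqref{eq:heat} give $\|T_tv\|_{10/9}\le\|v\|_1^{4/5}(\|Sv\|/t)^{1/5}$. Since $n/4+1/5<1$,
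\[
|\langle e,Sv\rangle|\le C\|e\|_*\big(s^{-n/4}\|Sv\|+s^{4/5-n/4}\|v\|_1^{4/5}\|Sv\|^{1/5}\big).
\]
Now choose $s=\|Sv\|/(C\|v\|_1)\le1$.

For (iii) put $X_t:=t^{n/4}\|T_t\xi\|_{10}$. The Gaussian variable $(T_t\xi)(x)$ has variance at most $Ct^{-n/2}$, so $\Ex X_t\le C$. Moreover, $X_t$ is the supremum of the Gaussian variables $t^{n/4}\langle\xi,T_tf\rangle$ over $\|f\|_{10/9}\le1$. Their standard deviations are at most $Ct^{n/20}$. Gaussian concentration \cite{GN} gives
\[
\big(\Ex|X_t-\Ex X_t|^r\big)^{1/r}\le C_rt^{n/20},\qquad r\ge1 .
\]
This is summable over $t=2^{-j}$. As $\|T_t\xi\|_{10}$ is nonincreasing in $t$, the claim follows.
\end{proof}

\subsection{Stability of the control}

\begin{lemma}\label{lem:stab}
Let $z,z'\in\ZZ$ have the solutions $u,u'$. Put $v:=u'-u$ and $\DD:=(z'-z,Sv)$. Then $\|Sv\|^2\le\DD$ and
\[
\|v\|_1\le C\big(\DD^{\kappa/(1+\kappa)}+\DD^{1/4}\big),\qquad
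\|v\|^2\le C\big(\DD^{\kappa/(1+\kappa)}+\DD^{1/2}\big).
\]
If $z\in\BB$, the second terms can be omitted.
\end{lemma}

\begin{proof}
Let $p,w,A$ and $p',w',A'$ belong to the two targets. From $p'-p=S(z'-z)-S^2v$ and \eqref{eq:opt} we get
\[
\DD=\|Sv\|^2+\|pv\|_1+\|p'v\|_1 .
\]
Hence \eqref{eq:growth} gives $\|v\|_{L^1(A\cup A')}\le C\DD^{\kappa/(1+\kappa)}$. This settles the bang-bang case.

Put $\lambda:=S(w'-w)$. Outside $A\cup A'$ we have $v=P(Sw')-P(Sw)=\vartheta\lambda$ with a function $0\le\vartheta\le1$. There $v^2\le v\lambda$, and so
\[
\|v\|^2\le(v,\lambda)+C\|v\|_{L^1(A\cup A')}\le 2R\|Sv\|+C\|v\|_{L^1(A\cup A')} .
\]

For the $L^1$-estimate we test with $\psi:=T_t\sign\lambda$. Since $|\psi|\le1$, the function $|\lambda|-\lambda\psi$ is nonnegative on all of $\Omega$, and it dominates $|v|-v\psi$ outside $A\cup A'$. By \eqref{eq:heat},
\begin{align*}
\int_\Omega(|\lambda|-\lambda\psi)&=(\lambda-T_t\lambda,\sign\lambda)\le CRt,\\
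(v,\psi)&=(T_tv,\sign\lambda)\le Ct^{-1}\|Sv\| .
\end{align*}
Therefore
\[
\|v\|_1=\int_\Omega(|v|-v\psi)+(v,\psi)\le2\|v\|_{L^1(A\cup A')}+CRt+Ct^{-1}\|Sv\| .
\]
We conclude with $t=\|Sv\|^{1/2}$.
\end{proof}

\subsection{Minimax rates}

For $q\in\{1,2\}$ and a class $\mathcal Z$ of targets let
\[
\RR_q(\mathcal Z):=\inf_{\hat u}\,\sup_{z\in\mathcal Z}\,\Ex\|\hat u(z^\sigma)-\ud\|_q^q .
\]
The infimum is taken over all measurable reconstruction methods.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(i)] For every $\kappa>0$ we have $\RR_1(\ZZ)\asymp\sigma^{\bar\theta}$.
\item[(ii)] We have $\RR_2(\ZZ)\asymp\sigma^{\theta(\kappa)}$ for $\kappa\le1/3$ and $\RR_2(\ZZ)\asymp\sigma^{8/(8+n)}$ for $\kappa\ge1$. For $1/3<\kappa<1$,
\[
c\,\sigma^{\min\{\theta(\kappa),\,8/(8+n)\}}\le\RR_2(\ZZ)\le C\sigma^{16\kappa/((8+n)(1+\kappa))} .
\]
\item[(iii)] For $\kappa<1$ and $q\in\{1,2\}$ we have $\RR_q(\BB)\asymp\sigma^{\theta(\kappa)}$.
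\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Fix a sequence that is $L^2$-dense in the class. Let $z'$ be its first member that minimizes $\|z^\sigma-z'\|_*$ over the class up to an error $\sigma$. Let $\hat u$ be the solution for $z'$. Then $\|z'-z\|_*\le2\sigma\Xi$.

Put $\beta:=\min\{\kappa/(1+\kappa),1/4\}$ for $\ZZ$ and $\beta:=\kappa/(1+\kappa)$ for $\BB$. Since $v=\hat u-\ud$ is bounded, Lemma \ref{lem:stab} gives $\|v\|_1\le C\DD^\beta$. By Lemma \ref{lem:noise},
\begin{equation}\label{eq:D}
\DD\le C\sigma\Xi\,\DD^{(4-n)/8+\beta n/4},\qquad\text{hence}\qquad
\DD\le C(\sigma\Xi)^{8/(4+n-2n\beta)} .
\end{equation}
For $\beta=\kappa/(1+\kappa)$ we have $8\beta/(4+n-2n\beta)=\theta(\kappa)$. For $\beta=1/4$ the last exponent in \eqref{eq:D} is $16/(8+n)$. All upper bounds now follow from Lemma \ref{lem:stab} and Lemma \ref{lem:noise}(iii).

\emph{Assouad's lemma.} We use the following form, see \cite[Section 2.7]{Tsy}. Let $z_\omega$, $\omega\in\{\pm1\}^N$, be targets with $\|z_\omega-z_{\omega'}\|\le C\sigma$ whenever $\omega$ and $\omega'$ differ in one entry. Let $B_1,\dots,B_N$ be disjoint sets. Suppose that the restriction of the solution $u_\omega$ to $B_i$ depends only on $\omega_i$, and that the two possible restrictions have $L^q$-distance at least $\mu^{1/q}$. Then the minimax risk over these targets is at least $cN\mu$.

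Below, $B_i=B_\ell(x_i)$ are $N\asymp\ell^{-n}$ disjoint balls in a fixed compact subset of $B^+$.

\emph{Singular alternatives.} Take $0\ne\psi\in C_c^\infty(B_1(0))$, $\ell:=\sigma^{2/(8+n)}$ and
\[
z_\omega:=a\ell^4\sum_i\omega_i\psi\Big(\frac{\cdot-x_i}{\ell}\Big).
\]
These targets are attained by $u_\omega=-\Delta z_\omega$. For a small constant $a$ we have $\|\Delta u_\omega\|\le R$, so $z_\omega\in\ZZ$ with $I=\Omega$. Neighbouring targets have distance $C\ell^{4+n/2}=C\sigma$, and $\mu\asymp\ell^{2q+n}$. Thus $\RR_q(\ZZ)\ge c\sigma^{4q/(8+n)}$.

\emph{Bang-bang alternatives.} Let $\kappa<1$. We put
\[
\eps:=\sigma^{\theta(\kappa)/\kappa},\qquad \ell:=\eps^{(1-\kappa)/4},\qquad m:=a\eps^\kappa
\]
with a small constant $a$. Then
\begin{equation}\label{eq:scales}
\eps\ell^{n/2-2}=\eps^\kappa\ell^{2+n/2}=\sigma .
\end{equation}
Choose $\varphi\in C_c^\infty(0,1)$ with $|\varphi|\le1$, $\varphi=1$ near $1/3$ and $\varphi=-1$ near $2/3$. Choose $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta(0)=1$, such that $1/2$ is a regular value. With the volume coordinate $t_i:=|x-x_i|^n/\ell^n$ we set
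\[
\varphi_i:=\varphi(t_i),\qquad
\zeta_i:=\zeta\Big(\frac{t_i-1/3}{m}\Big)+\zeta\Big(\frac{t_i-2/3}{m}\Big).
\]
So $\zeta_i$ lives on two thin shells, and $\varphi_i$ equals $1$ on the first and $-1$ on the second. Let $0\le\chi\in C_c^\infty(B^+)$ be a fixed function that equals $1$ on all $B_i$. Define
\[
p_\omega:=2\eps\Big(\chi-\sum_i\zeta_i\Big)+\eps\sum_i\omega_i\varphi_i,\qquad A_\omega:=\{p_\omega<0\}.
\]
Let $u_\omega:=u_a$ on $A_\omega$ and $u_\omega:=\lambda^\circ$ elsewhere. Then \eqref{eq:opt} holds, and we define $z_\omega$ by \eqref{eq:target}.

On the shell of $B_i$ where $\omega_i\varphi_i=-1$ we have $p_\omega=\eps(1-2\zeta_i)$. On the rest of $B_i$ we have $p_\omega\ge\eps$. Consequently
\begin{equation}\label{eq:margin}
|\{x\in A_\omega:\ |p_\omega|<r\}|\le Cm\min\{1,r/\eps\}\le Car^\kappa ,
\end{equation}
and $z_\omega\in\ZZ$ for small $a$.

Changing $\omega_i$ changes $u_\omega$ by a radial function $v$. It equals $M$ on part of one shell and $-M$ on part of the other. The two parts have the same volume, of order $m\ell^n$. So $v$ has integral zero. Integration in the radial variable shows that $Sv$ is supported in $B_i$ and that $|Sv|\le Cm\ell^2$. By \eqref{eq:scales}, neighbouring targets have distance at most
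\[
\|Sv\|+2\eps\|\Delta\varphi_i\|\le Cm\ell^{2+n/2}+C\eps\ell^{n/2-2}\le C\sigma .
\]
Hence $\RR_q(\ZZ)\ge cm\ge c\sigma^{\theta(\kappa)}$.

For $\BB$ we take $u_\omega:=u_b$ outside $A_\omega$ and add $Kp_0(1-\tilde\zeta)$ to every $p_\omega$. Here $p_0>0$ is the first Dirichlet eigenfunction. The smooth cutoff $0\le\tilde\zeta\le1$ equals $1$ on the shells and is supported in the shells of twice the width. The differences of the targets do not change. On the wider shells the set $\{|p_\omega|<r\}$ obeys the bound in \eqref{eq:margin}. Elsewhere its measure is at most $(r/K)^\kappa\int_\Omega p_0^{-\kappa}$. This integral is finite, by Hopf's lemma or, for the cube, by the explicit form of $p_0$. Thus the targets lie in $\BB$ for small $a$ and large $K$.
\end{proof}

\begin{remark}
Assumption ASC does not bound $\|z\|$, but adding a sufficiently large fixed bound would not change (i). Indeed, for $\kappa\le1/3$ the family in $\ZZ$ satisfies $\|\Delta p_\omega\|^2\le C\eps^2\ell^{-4}m^{-3}\le Cm$. The targets used for (iii) are not uniformly bounded.
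\end{remark}

\section{Stopping rules for the Bregman iteration}\label{sec:stop}

In this section $u_k$ is generated by Algorithm \ref{alg:breg}, $v_k:=u_k-\ud$ and $G:=G_{\ud}$.

\subsection{A priori stopping rule}

Given $\Gamma\ge1$, we apply Lemma \ref{lem:noise}(ii) with $s=\Gamma^{-1/2}$. This gives $\sigma S\xi=Se+\eta$ with
\begin{equation}\label{eq:split}
\|e\|^2+\Gamma\|\eta\|_{10}^2\le C\,\Xi^2\sigma^2\Gamma^{n/4} .
\end{equation}
With $\nu_k:=-w+\sum_{i=1}^k\alpha_i^{-1}(e-Sv_i)$ we have
\begin{equation}\label{eq:lambda}
\lambda_k=\gamma_k(\pd+\eta)+S(w+\nu_k).
\end{equation}
The next lemma extends the summation argument of \cite{PW} to noisy data.

\begin{lemma}\label{lem:breg}
For $z\in\ZZ$ and $\gamma_k\le\Gamma$ we have
\[
\gamma_kG(\lambda_k)+\|\nu_k\|^2\le C\Big(1+\sum_{i=1}^k\alpha_i^{-1}\gamma_i^{-\kappa}+\Xi^2\sigma^2\Gamma^{2+n/4}\Big).
\]
\end{lemma}

\begin{proof}
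We have $P(\gamma\pd+Sw)=\ud$ on $I$, and also wherever $\gamma|\pd|\ge M+\|Sw\|_\infty$. On the remaining set the integrands in \eqref{eq:G} are bounded. Hence $G(\gamma\pd+Sw)\le C\gamma^{-\kappa}$. Convexity, \eqref{eq:lambda} and \eqref{eq:Gshift} give
\[
G(\lambda_i)\le C\gamma_i^{-\kappa}+\Gamma^2\|\eta\|^2+(Sv_i,\nu_i),\qquad 1\le i\le k .
\]
From $\alpha_i^{-1}Sv_i=\alpha_i^{-1}e-(\nu_i-\nu_{i-1})$ we get
\[
\alpha_i^{-1}(Sv_i,\nu_i)\le\alpha_i^{-1}\|e\|\|\nu_i\|+\tfrac12\|\nu_{i-1}\|^2-\tfrac12\|\nu_i\|^2 .
\]
We sum up to an arbitrary $j\le k$ and absorb the term $\Gamma\|e\|\max_{i\le k}\|\nu_i\|$ by Young's inequality. By \eqref{eq:split}, both $\max_{i\le k}\|\nu_i\|^2$ and $\Sigma:=\sum_{i=1}^k\alpha_i^{-1}G(\lambda_i)$ satisfy the claimed bound.

It remains to pass to the last iterate. Since $(v_i,\pd)\le0$ and $\|v_i\|^2\le2G(\lambda_i)$,
\begin{align*}
G(\lambda_i)-G(\lambda_{i-1})&\le\alpha_i^{-1}(v_i,\pd+\eta+Se-S^2v_i)\\
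&\le\alpha_i^{-1}\big(\gamma_k^{-1}G(\lambda_i)+\gamma_k\|\eta\|^2+\|e\|^2\big).
\end{align*}
So for all $j\le k$,
\[
G(\lambda_k)\le G(\lambda_j)+\gamma_k^{-1}\Sigma+\Gamma^2\|\eta\|^2+\Gamma\|e\|^2 .
\]
We multiply by $\alpha_j^{-1}$ and sum over $1\le j\le k$.
\end{proof}

\begin{theorem}\label{thm:apriori}
\begin{enumerate}
\item[(i)] Let $z\in\ZZ$ and $\kappa':=\min\{\kappa,1\}$. Let $k(\sigma)$ be the first index with $\gamma_k\ge\gamma_*:=\sigma^{-8/(4+n+4\kappa')}$. Then
\[
\Ex\|u_{k(\sigma)}-\ud\|^2\le C\sigma^{\theta_B(\kappa')},
\]
with an additional factor $\log(1/\sigma)$ if $\kappa=1$.
\item[(ii)] Let $z\in\BB$ with $\kappa<1$. Then
\[
\Ex\sup_{k:\ \gamma_k\ge\sigma^{-2}}\|u_k-\ud\|_1\le C\sigma^{\theta(\kappa)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By comparison with an integral, the sum in Lemma \ref{lem:breg} is $O(\gamma_k^{1-\kappa})$, $O(\log\gamma_k)$ or $O(1)$ for $\kappa<1$, $\kappa=1$ or $\kappa>1$, respectively. We take $\Gamma=\gamma_{k(\sigma)}\le C\gamma_*$ and use
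\begin{equation}\label{eq:balance}
\gamma_*^{-\kappa'}=\sigma^2\gamma_*^{1+n/4}=\sigma^{\theta_B(\kappa')} .
\end{equation}

(ii) By \eqref{eq:descent} with $j=0$ we have $H(u_k)-H(\ud)\le C\sigma^2$. Put $\beta=\kappa/(1+\kappa)$ and $\EE=\EE(u_k)$. Then $\|v_k\|_1\le C\EE^\beta$ by \eqref{eq:growth}. From \eqref{eq:excess} and Lemma \ref{lem:noise} we get
\[
\EE\le C\sigma\Xi\,\EE^{(4-n)/8+\beta n/4}+C\sigma^2 .
\]
As $8/(4+n-2n\beta)\le2$, the quantity $\EE$ obeys the second bound in \eqref{eq:D}. The claim follows.
\end{proof}

Since $\theta_B(1)=8/(8+n)$, the iteration is minimax optimal in $L^2(\Omega)$ for $\kappa>1$. On $\BB$ it is minimax optimal without any knowledge of $\kappa$.

\subsection{A lower bound for all stopping rules}

If both parts are present, there is a conflict. Early iterates do not resolve the bang-bang part, and late iterates fit the noise on the singular part.

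\begin{theorem}\label{thm:nostop}
Let $\kappa<1$. For every small $\sigma$ there is a target $z\in\ZZ$ such that, with probability at least $1/2$,
\[
\inf_{k\ge0}\|u_k-\ud\|^2\ge c\,\sigma^{\theta_B(\kappa)} .
\]
\end{theorem}

\begin{proof}
Let $\mu$ be the common value in \eqref{eq:balance}. We put
\[
\Gamma:=K\gamma_*,\qquad\eps:=a/\Gamma,\qquad m:=a'\eps^\kappa .
\]
The large constant $K$, the small constants $a,a'$ and a radius $s\le m^{1/n}$ are chosen below.

\emph{The target.} Let $\chi\in C_c^\infty(B_1(0))$ be radial with $|\chi|\le1$, $\{\chi<0\}=B_{1/2}(0)$, and $\nabla\chi\ne0$ on $\partial B_{1/2}(0)$. Place $\lfloor m/s^n\rfloor$ disjoint balls $B_s(x_i)$ in $B^+$ and set
\[
\pd:=\eps\sum_i\chi\Big(\frac{\cdot-x_i}{s}\Big),\qquad A:=\{\pd<0\}.
\]
Let $\ud:=u_a$ on $A$ and $\ud:=\lambda^\circ$ elsewhere, and define $z$ by \eqref{eq:target}. As in \eqref{eq:margin}, a small $a'$ ensures $z\in\ZZ$ for all choices of $K,a,s$. So the constant in Lemma \ref{lem:breg} does not depend on these choices.

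\emph{The event.} Let $\psi_1,\dots,\psi_N\in C_c^\infty(B^0)$ be $L^2$-normalized copies of a fixed bump, scaled to the width $\gamma_*^{-1/4}$. We take disjoint supports and $N\asymp\gamma_*^{n/4}$. The variables $\xi_i:=\langle\xi,\psi_i\rangle$ are independent and standard normal. For a suitable constant $\Xi_0$, the event
\[
\Xi\le\Xi_0,\qquad\sum_i|\xi_i|\ge N/2
\]
has probability at least $1/2$. We work on this event.

\emph{Late iterates, $\gamma_k\ge\Gamma$.} Let $d:=-\frac\sigma2\sum_i\sign(\xi_i)\Delta\psi_i$. Then $\|d\|_\infty^2\le C\mu$, so $|d|\le\min\{-u_a,u_b\}$. On $B^0$ we have $\ud=\pd=0$. Thus $\ud+d\in\Uad$, and \eqref{eq:excess} gives
\[
H(\ud+d)-H(\ud)=\frac{\sigma^2N}8-\frac{\sigma^2}2\sum_i|\xi_i|\le-c\,\frac{\mu}{\gamma_*} .
\]
Let $j:=k(\sigma)$. A pointwise comparison in \eqref{eq:G}, and Lemma \ref{lem:breg} with $\gamma_j$ in place of $\Gamma$, show
\[
G_{\ud+d}(\lambda_j)\le2G(\lambda_j)+\|d\|^2\le C\mu .
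\]
We fix $K$ so large that \eqref{eq:descent}, with $u=\ud+d$, yields
\[
H(\ud)-H(u_k)\ge c\,\mu/\gamma_*=c\,\sigma^2\gamma_*^{n/4} .
\]
On the other hand, \eqref{eq:excess}, Lemma \ref{lem:noise} and Young's inequality give
\begin{align*}
H(\ud)-H(u_k)&\le C\sigma\|Sv_k\|^{1-n/4}\|v_k\|^{n/4}-\tfrac12\|Sv_k\|^2\\
&\le C\big(\sigma\|v_k\|^{n/4}\big)^{8/(4+n)} .
\end{align*}
Hence $\|v_k\|^2\ge c\sigma^2\gamma_*^{1+n/4}=c\mu$.

\emph{Early iterates, $\gamma_k\le\Gamma$.} Every affine function $f$ satisfies
\[
\int_{B_s(x_i)}|Pf-\ud|^2\ge cs^n .
\]
Indeed, $Pf$ is nonincreasing in some direction. Translation by $3s/4$ in this direction maps $B_{s/8}(x_i)$, where $\ud=u_a$, into the part of $B_s(x_i)$ where $\ud=u_b$.

On each ball we take for $f$ the best affine approximation of $S(w+\nu_k)$. We use $u_k=P\lambda_k$, \eqref{eq:lambda} and the inequalities of H\"older and Poincar\'e. Summation over the balls gives
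\[
cm\le\|v_k\|^2+Ca^2m+Cm^{4/5}\Gamma^2\|\eta\|_{10}^2+Cs^4\|w+\nu_k\|^2 .
\]
We fix $a$ so small that the second term on the right can be absorbed. Now $m\asymp\mu$. The third term is $O(m^{9/5})$ by \eqref{eq:split}. The last one is at most $Cs^4\Gamma m$ by Lemma \ref{lem:breg}. With $s:=\min\{m^{1/n},c'\Gamma^{-1/4}\}$ and a small $c'$ we obtain $\|v_k\|^2\ge cm\ge c\mu$.
\end{proof}

\begin{remark}
For $0<\kappa<1$ we have
\[
\theta_B(\kappa)<\theta(\kappa)\qquad\text{and}\qquad\theta_B(\kappa)<\frac{16\kappa}{(8+n)(1+\kappa)} .
\]
By Theorem \ref{thm:minimax}(ii), no stopping rule makes Algorithm \ref{alg:breg} minimax optimal on $\ZZ$ in $L^2(\Omega)$. For $\kappa\le1/3$ the same holds in $L^1(\Omega)$, because $\|v\|^2\le M\|v\|_1$. The targets above satisfy $\|\Delta\pd\|^2\le C\eps^2s^{-4}m$. So they are bounded in $L^2(\Omega)$ unless $n=1$ and $\kappa>2/3$.
\end{remark}

\section{A method of optimal order}\label{sec:new}

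The estimator in Theorem \ref{thm:minimax} searches the nonconvex class $\ZZ$. We now replace it by a sequence of convex problems. Their penalties grow almost linearly and are strongly curved near certain smooth functions, which we call centres. The centres are fitted to the previous iterate.

\subsection{The algorithm}

Put $L:=\log(1/\sigma)$. By halving lengths towards both end points, we split $[u_a,u_b]$ into at most $CL$ disjoint intervals $U_i$ with
\begin{equation}\label{eq:whitney}
|U_i|\le\sigma+\dist(U_i,\{u_a,u_b\}).
\end{equation}
Let $P_i$ be the projection onto $\overline{U_i}$ and $b_i:=P_i(0)$. Define the even convex function $F$ by $F(0)=F'(0)=0$ and
\[
F''(r)=\frac1{\sigma+|r|}\ \text{ for }|r|\le2M,\qquad F''(r)=0\ \text{ otherwise}.
\]
The convex functions $F_i(r):=F(r-b_i)-F(b_i)+F'(b_i)r$ satisfy
\[
F_i\ge0,\qquad F_i(0)=0,\qquad |F_i'|\le CL .
\]
The method has one parameter $m\in[\sigma,1]$, the intended accuracy. It determines
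\[
E:=(\sigma L^3)^{8/(4+n)}m^{2n/(4+n)},\qquad\alpha:=\frac{E}{L^3m} .
\]

\begin{myalg}\label{alg:new}
Start with $u^0=0$. For $j=0,1,\dots$:
\begin{enumerate}
\item For each $i$ put $\Omega_i:=\{u^j\in U_i\}$. Find $w_i\in L^2(\Omega)$ that solves, up to an error $\sigma$ in the value,
\begin{align*}
\text{Minimize}&\quad\int_{\Omega_i}|u^j-b_i-Sw_i|\\
\text{such that}&\quad\|w_i\|_1\le L,\quad\|Sw_i\|_\infty\le M .
\end{align*}
\item Let $u^{j+1}$ minimize $H+\alpha J_j$ over $\Uad$, where
\[
J_j(u):=\sum_i\int_\Omega F_i(u-Sw_i).
\]
\end{enumerate}
\end{myalg}

The centres are the functions $b_i+Sw_i$. Step 2 has a unique solution, because $H$ is strictly convex and $\Uad$ is weakly compact. The estimates below hold for every choice in step 1. If the $w_i$ are taken from a fixed dense sequence in the feasible set, the iterates are measurable.

\subsection{Error estimate}

The centres must approximate $\ud$, although neither $I$ nor $w$ is known. The penalty must also satisfy a variational source condition in the spirit of \cite{HKPS}. We prove both facts with truncation and convexity arguments that go back to \cite{BS}.

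\begin{lemma}\label{lem:centres}
Let $z\in\ZZ$. In each step of Algorithm \ref{alg:new},
\begin{equation}\label{eq:fit}
\sum_i\int_{\Omega_i}|\ud-b_i-Sw_i|\le2\|u^j-\ud\|_1+C\sigma L .
\end{equation}
Moreover, for all $u\in\Uad$ and $v=u-\ud$,
\begin{equation}\label{eq:vsc}
J_j(\ud)-J_j(u)\le CL^3\big(m+m^{-1}\|Sv\|+\|v\|_{L^1(A)}\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $\lambda:=Sw$. By mollification, $P_i-b_i$ is a uniform limit of smooth functions $Q$ with $Q(0)=0$, $|Q|\le M$, $0\le Q'\le1$ and $\int_\R|Q''|\le2$. Since $\nabla\lambda\in L^4(\Omega)$, we have $Q(\lambda)\in V$. Testing $-\Delta\lambda=w$ with $\int_0^\lambda|Q''|$ gives
\[
\int_\Omega|Q''(\lambda)||\nabla\lambda|^2\le2\|w\|_1 .
\]
Hence $\|\Delta Q(\lambda)\|_1\le3\|w\|_1\le L$, and $-\Delta Q(\lambda)$ is feasible in step 1. It follows that
\[
\int_{\Omega_i}|u^j-b_i-Sw_i|\le\int_{\Omega_i}|u^j-P_i\lambda|+\sigma .
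\]
On $\Omega_i$ we have
\[
|u^j-P_i\lambda|\le|u^j-\ud|+\sigma .
\]
On $\Omega_i\cap I$ this holds because $P_i\lambda=P_i\ud$ and $u^j=P_iu^j$. On $\Omega_i\cap A$ it follows from \eqref{eq:whitney}, because $\ud\in\{u_a,u_b\}$ there. Summation over $i$ and the triangle inequality prove \eqref{eq:fit}.

For \eqref{eq:vsc} we fix $i$ and put
\[
\delta:=S(w-w_i),\qquad\zeta:=T_mF_i'(\delta),\qquad g:=F_i(\delta)+F_i^*(\zeta)-\delta\zeta ,
\]
where $F_i^*$ is the convex conjugate. Then $g\ge0$ and $|\zeta|\le CL$. We also have $F_i^*\ge0$ and $F_i^*(0)=0$. So Jensen's inequality and $T_m1\le1$ give
\[
\int_\Omega F_i^*(\zeta)\le\int_\Omega F_i^*(F_i'(\delta))=\int_\Omega\big(\delta F_i'(\delta)-F_i(\delta)\big).
\]
With the symmetry of $T_m$ and \eqref{eq:heat} we get
\[
\int_\Omega g\le\big(\delta-T_m\delta,F_i'(\delta)\big)\le CLm\|w-w_i\|_1\le CL^2m .
\]

At a fixed point of $\Omega$ consider the convex function $h(r):=F_i(r-Sw_i)-\zeta r$. It satisfies $h(\lambda)-\inf h=g$. On $I$ the value $\ud=P\lambda$ lies between $\lambda$ and $u$. Thus $h(\ud)\le\max\{h(\lambda),h(u)\}$, and so $h(\ud)-h(u)\le g$. On $A$ we use $h(\ud)-h(u)\le CL|v|$. Integration gives
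\[
\int_\Omega\big(F_i(\ud-Sw_i)-F_i(u-Sw_i)\big)\le CL^2m+CL\|v\|_{L^1(A)}-(\zeta,v).
\]
Finally, $|(\zeta,v)|=|(F_i'(\delta),T_mv)|\le CLm^{-1}\|Sv\|$. We sum over $i$.
\end{proof}

\begin{theorem}\label{thm:new}
Let $z\in\ZZ$ and $(\sigma L^3)^{\bar\theta}\le m\le1$. Then the iterates of Algorithm \ref{alg:new} satisfy
\[
\|u^j-\ud\|_1\le C\,\Xi^{14}L^3m\qquad\text{for all }j\ge8\log L ,
\]
with $C$ independent of $m$. In particular, for $m=(\sigma L^3)^{\bar\theta}$,
\[
\Ex\sup_{j\ge8\log L}\|u^j-\ud\|_1\le C\sigma^{\bar\theta}\log^5(1/\sigma).
\]
\end{theorem}

\begin{proof}
We may assume $\kappa\le1/3$. The lower bound on $m$ is then equivalent to $(E/m)^\kappa\le m$, and it implies $E\le m^4$. Put $v:=u^{j+1}-\ud$ and
\begin{gather*}
B:=J_j(u^{j+1})+J_j(\ud)-2J_j(\ud+v/2)\ge0,\\
X:=1+\frac{\EE(u^{j+1})+\alpha B}{E},\qquad Y_j:=1+\frac{\|u^j-\ud\|_1}{L^3m} .
\end{gather*}

We first bound $X$. We have $\|Sv\|\le\sqrt{2XE}\le m^2\sqrt{2X}$. The first inequality in \eqref{eq:growth} with $\eps=\sqrt X\,E/m$ gives $\|v\|_{L^1(A)}\le Cm\sqrt X$. Now we compare $u^{j+1}$ with $\ud$ in step 2 and apply \eqref{eq:vsc} to $u=\ud+v/2$. With \eqref{eq:excess} this yields
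\[
\EE(u^{j+1})+\alpha B\le\sigma\langle\xi,Sv\rangle+CE\sqrt X .
\]
By Lemma \ref{lem:noise} and the definition of $E$,
\[
\sigma\langle\xi,Sv\rangle\le C\sigma\Xi\,(XE)^{(4-n)/8}(L^3mY_{j+1})^{n/4}\le C\,\Xi\,EX^{(4-n)/8}Y_{j+1}^{n/4} .
\]
Hence $X\le C+C(\Xi Y_{j+1}^{n/4})^{8/(4+n)}$. Since $n\le3$,
\begin{equation}\label{eq:X}
X\le C\,\Xi^2Y_{j+1}^{6/7} .
\end{equation}

Next we use the curvature of the penalty. We have $|u-b_i-Sw_i|\le2M$ for all $u\in\Uad$. Keeping only the $i$-th term of $J_j$ on $\Omega_i$, we find
\[
B\ge\frac14\sum_i\int_{\Omega_i}\frac{v^2}{\sigma+|\ud-b_i-Sw_i|+|v|} .
\]
The Cauchy--Schwarz inequality and \eqref{eq:fit} give
\[
\|v\|_1^2\le CB\big(\sigma L+\|u^j-\ud\|_1+\|v\|_1\big).
\]
As $B\le XL^3m$ and $\sigma\le m$, this implies $Y_{j+1}^2\le CX\max\{Y_j,Y_{j+1}\}$.

Together with \eqref{eq:X} we obtain
\[
Y_{j+1}^8\le Y_*\max\{Y_j,Y_{j+1}\}^7,\qquad Y_*:=C\,\Xi^{14}\ge1 .
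\]
So $Y_{j+1}/Y_*\le\max\{1,(Y_j/Y_*)^{7/8}\}$, and by induction $Y_j\le Y_*Y_0^{(7/8)^j}$. We have $Y_0\le C/\sigma$, and $(7/8)^j\le1/L$ for $j\ge8\log L$. Hence $Y_j\le CY_*$. The last claim follows from Lemma \ref{lem:noise}(iii) and $\bar\theta\le4/9$.
\end{proof}

\subsection{Choice of the parameter}

For $\kappa\ge1/3$ the choice $m=(\sigma L^3)^{4/(8+n)}$ does not involve $\kappa$. In general we use Lepskii's balancing principle \cite{Lep}. Let $\mathcal M$ be the set of powers of $2$ in $[\sigma,1]$. For $m\in\mathcal M$ let $u^{(m)}$ be the iterate with index $\lceil8\log L\rceil$ for the parameter $m$. Let $\hat m$ be the smallest $m\in\mathcal M$ with
\[
\|u^{(m)}-u^{(m')}\|_1\le2L^4m'\qquad\text{for all }m'\in\mathcal M,\ m'\ge m .
\]
This rule uses $z^\sigma$ and $\sigma$, but none of $\kappa$, $c_0$ and $R$.

\begin{corollary}\label{cor:adapt}
For every $\kappa>0$, with probability tending to $1$ as $\sigma\to0$, uniformly in $z\in\ZZ$,
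\[
\|u^{(\hat m)}-\ud\|_1\le6\,\sigma^{\bar\theta}\log^6(1/\sigma).
\]
\end{corollary}

\begin{proof}
Let $C$ be the constant of Theorem \ref{thm:new}. The event $C\,\Xi^{14}\le L$ does not depend on $z$, and its probability tends to $1$. Let $m_0$ be the smallest element of $\mathcal M$ with $m_0\ge(\sigma L^3)^{\bar\theta}$. On this event $\|u^{(m)}-\ud\|_1\le L^4m$ for all $m\ge m_0$. Hence $\hat m\le m_0$ and
\[
\|u^{(\hat m)}-\ud\|_1\le3L^4m_0\le6L^6\sigma^{\bar\theta}.\qedhere
\]
\end{proof}

\begin{remark}
Two questions remain open. The bounds for $\RR_2(\ZZ)$ in Theorem \ref{thm:minimax} do not match for $1/3<\kappa<1$. We also do not know whether a method made of convex problems can avoid the logarithms in Theorem \ref{thm:new}. We have not optimized their powers, and we have not tested Algorithm \ref{alg:new} numerically.
\end{remark}

\end{document}
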